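# Horner's Algorithm under Stochastic Rounding: A Short Proof without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) lets rounding errors compensate one another. For Horner's algorithm in degree $n$, El Arar, Sohier, de Oliveira Castro and Petit turned this effect into a probabilistic forward error bound in $O(\sqrt n\,u)$. The existing proofs construct a martingale, bound its increments, and apply the Azuma–Hoeffding inequality.

In this paper, we give a shorter, self-contained proof whose only tools are the inequalities of Jensen and Markov. It also yields a stronger statement: with probability at least $1-\lambda$, the classical worst-case bound holds with the number of operations $2n$ replaced by $\sqrt{2n\ln(2/\lambda)}$.

**Keywords:** Stochastic rounding, Horner's algorithm, Forward error, Jensen's inequality.

## 1. INTRODUCTION

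A floating-point computation can commit an error at every operation, and a worst-case analysis must allow all these errors to push in the same direction. Stochastic rounding makes this unlikely by choosing the rounding direction at random. The surveys [1, 2] describe its hardware implementations and its applications.

For a polynomial $P$ of degree $n$ evaluated by Horner's algorithm under SR-nearness, El Arar, Sohier, de Oliveira Castro and Petit [3, Thm. IV.2] showed that, with probability at least $1-\lambda$,

$$
\frac{|\mathrm{fl}(P(x))-P(x)|}{|P(x)|}\le \mathrm{cond}_1(P,x)\,\sqrt{u\gamma_{4n}}\,\sqrt{\ln(2/\lambda)}, \tag{1}
$$

where $\gamma_r=(1+u)^r-1$ and $\mathrm{cond}_1(P,x)=\sum_{i=0}^n|a_ix^i|/|P(x)|$.

We know of two proofs of (1). The first, in [3] and again in [4], rescales the intermediate errors by powers of $x$. It then verifies the martingale property at odd and even steps, bounds both kinds of increments by induction, and sums their squares. The second [5] builds a martingale by structural induction on a computation graph, with separate lemmas for sums and products. Both end with the Azuma–Hoeffding inequality. The recent extension to limited-precision SR [6] quotes the bound from [4].

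Our proof does not follow the intermediate errors at all. The final error is a weighted sum of terms $\varphi_i-1$, where each $\varphi_i$ is a product of factors $1+\delta_k$. We estimate a *power* of the error, because convexity passes a power through the sum, and a power of a product splits into its factors. What remains is a calculation on a single rounding.

Section 2 fixes the notation. Section 3 reviews the related techniques, proves one lemma, and deduces a strengthening of (1).

## 2. Background

### 2.1 Floating-point arithmetic

Let $\mathcal F$ consist of $0$ and the numbers $\pm\mu\beta^{e-p}$, where $\mu$ and $e$ are integers and $\beta^{p-1}\le\mu<\beta^p$. As in [3], underflow and overflow are excluded. We set

$$
u=\beta^{1-p},\qquad h=\ln(1+u)\le u,\qquad \gamma_r=(1+u)^r-1=e^{rh}-1\quad(r\ge0\text{ real}).
$$

A real $y\notin\mathcal F$ has two neighbors $\lfloor y\rfloor<y<\lceil y\rceil$ in $\mathcal F$. They have the sign of $y$, and their absolute values are of the form $\mu\beta^{e-p}$ and $(\mu+1)\beta^{e-p}$. These differ by a factor $1+1/\mu\le e^h$.

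### 2.2 Stochastic arithmetic

SR-nearness [7] returns $\mathrm{fl}(y)=\lceil y\rceil$ with probability $\theta=(y-\lfloor y\rfloor)/(\lceil y\rceil-\lfloor y\rfloor)$, and $\lfloor y\rfloor$ otherwise. Write $\mathrm{fl}(y)=y(1+\delta)$. The factor $\rho=1+\delta$ takes the two positive values $A=\lfloor y\rfloor/y$ and $B=\lceil y\rceil/y$, with probabilities $1-\theta$ and $\theta$, and

$$
\mathbb E(\rho)=1,\qquad |\ln(B/A)|\le h. \tag{2}
$$

Since $1$ lies between $A$ and $B$, we also have $|\ln\rho|\le h$. If $y\in\mathcal F$, we take $A=B=1$.

In an algorithm, each operation makes a fresh random choice. Given the earlier errors $\delta_1,\dots,\delta_{k-1}$, the number rounded by operation $k$ is fixed. The conditional law of $1+\delta_k$ is therefore of the form just described.

## 3. Probabilistic bound

### 3.1 Probabilistic background

We use two textbook inequalities:

- Jensen's inequality: $f(\mathbb E X)\le\mathbb E f(X)$ for convex $f$.
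- Markov's inequality: $\mathbb P(X>a)\le\mathbb E(X)/a$ for $X\ge0$ and $a>0$.

**Lemma 1.** *Let $\varphi=\prod_{k\in K}(1+\delta_k)$, where $K$ is a fixed set of at most $m$ operations rounded with SR-nearness. Then $\mathbb E(\varphi)=1$, and*

$$
\mathbb E(\varphi^s)\le e^{ms^2h^2/4}\qquad\text{for all real } s \text{ with } |s|\ge1 .
$$

*Proof.* Consider first one factor $\rho$ satisfying (2). The function $z\mapsto z^{-s}$ is convex for $z>0$, so $\mathbb E(\rho^{-s})\ge1$ by Jensen's inequality. Multiplying out the two-term expectations gives

$$
\mathbb E(\rho^s)\le\mathbb E(\rho^s)\,\mathbb E(\rho^{-s})
=1+4\theta(1-\theta)\sinh^2\!\Big(\frac s2\ln\frac BA\Big)
\le\cosh^2\frac{sh}2\le e^{s^2h^2/4},
$$

where we used $4\theta(1-\theta)\le1$ and $\cosh z\le e^{z^2/2}$.

Now remove the factors of $\varphi$ one at a time, starting from the last and conditioning on all earlier errors. Each factor contributes exactly $1$ to $\mathbb E(\varphi)$ and at most $e^{s^2h^2/4}$ to $\mathbb E(\varphi^s)$. ∎

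### 3.2 Inner product bound

The methods used for Horner's algorithm were first developed for sums and inner products. Higham and Mary [8], and then Connolly, Higham and Mary [9] for SR, control the logarithm of each error product $\varphi_i$. They then take a union bound, which costs a factor $\sqrt{\ln n}$. Hallman [10] avoids this union bound for nested products of independent errors by a maximal inequality. He also points out that the two outcomes of SR lie in a short interval, a fact that we use in (2). Ipsen and Zhou [11] form a martingale from the partial errors, and this is the construction adapted in [3].

The argument closest to ours is the variance method of [4]. It bounds the variance of each $\varphi_i$, adds the standard deviations, and applies Chebyshev's inequality. Its bound grows like $1/\sqrt\lambda$, so it does not imply (1). We keep the term-by-term outline, but use positive and negative powers whose order depends on $\lambda$.

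The individual devices are classical. The bound on $\mathbb E(\rho^s)\mathbb E(\rho^{-s})$ above is Kantorovich's inequality [12]. Successive conditioning, Markov's inequality with a tuned exponent, and the treatment of a dependent average by convexity all appear in Hoeffding's paper [13].

### 3.3 Horner algorithm bound

**Model 1.** Let $P(x)=\sum_{i=0}^na_ix^i$, with $n\ge1$ and $x,a_0,\dots,a_n\in\mathcal F$. Horner's algorithm starts from $\widehat r_0=a_n$ and computes, for $1\le k\le n$,

$$
\widehat r_{2k-1}=\widehat r_{2k-2}\,x\,(1+\delta_{2k-1}),\qquad
\widehat r_{2k}=(\widehat r_{2k-1}+a_{n-k})(1+\delta_{2k}).
$$

It returns $\mathrm{fl}(P(x))=\widehat r_{2n}$.

Each coefficient collects the rounding factors of the operations that it passes through. This gives the standard expansion [14, Sec. 5.1]

$$
\mathrm{fl}(P(x))=\sum_{i=0}^na_ix^i\varphi_i,\qquad
\varphi_i=\prod_{k=\max(1,\,2n-2i)}^{2n}(1+\delta_k). \tag{3}
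$$

**Theorem 1.** *Suppose that $P(x)\ne0$. Let $0<\lambda<1$, $L=\ln(2/\lambda)$ and $r=\min(2n,\sqrt{2nL})$. Under SR-nearness, with probability at least $1-\lambda$,*

$$
\frac{|\mathrm{fl}(P(x))-P(x)|}{|P(x)|}
\le\mathrm{cond}_1(P,x)\,\gamma_r
\le\mathrm{cond}_1(P,x)\,\sqrt{\tfrac12u\gamma_{4n}}\,\sqrt L. \tag{4}
$$

*In particular, (1) holds.*

*Proof.* Put $m=2n$ and

$$
S=\sum_{i=0}^n|a_ix^i|,\qquad w_i=\frac{|a_ix^i|}S,\qquad \eta=\frac{|\mathrm{fl}(P(x))-P(x)|}S .
$$

The first inequality of (4) reads $\eta\le\gamma_r$. The weights $w_i$ sum to $1$, and $2-z\le1/z$ for $z>0$. Hence (3) gives

$$
1+\eta\le\sum_iw_i\big(1+|\varphi_i-1|\big)\le\sum_iw_i\max(\varphi_i,\varphi_i^{-1}). \tag{5}
$$

Since $|\ln\varphi_i|\le mh$, we always have $\eta\le\gamma_m$. This is the usual deterministic bound, and it settles the case $r=m$.

Otherwise $r=\sqrt{mL}$, and we choose $t=2L/(rh)$, so that $mt^2h^2/4=L$. If $t\ge1$, then (5), the convexity of $z\mapsto z^t$ and Lemma 1 give

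$$
\mathbb E\big[(1+\eta)^t\big]\le\sum_iw_i\,\mathbb E\big(\varphi_i^t+\varphi_i^{-t}\big)\le2e^L .
$$

If $t<1$, the same bound is immediate: $\mathbb E|\varphi_i-1|\le\mathbb E(\varphi_i)+1=2$, so $\mathbb E[(1+\eta)^t]\le\mathbb E(1+\eta)\le3<2e^L$.

As $(1+\gamma_r)^t=e^{rht}=e^{2L}$, Markov's inequality yields

$$
\mathbb P(\eta>\gamma_r)\le\frac{2e^L}{e^{2L}}=\lambda .
$$

For the second inequality of (4), note that $z\mapsto\gamma_z$ is convex with $\gamma_0=0$, so $\gamma_r\le(r/m)\gamma_m$. Together with $r^2\le mL$ and $\tanh z\le z$ for $z\ge0$, this gives

$$
\gamma_r^2\le\frac Lm\,\gamma_m^2=\frac Lm\,\gamma_{2m}\tanh\frac{mh}2\le\frac12\,Lu\gamma_{4n}. \qquad∎
$$

**Remark 1.** The bound (1) grows exponentially in $n$ once $nu$ exceeds $1$. In contrast, $\gamma_r=O(u\sqrt{nL})$ as long as $nu^2L\le1$. For example, with $u=2^{-10}$, $n=4096$ and $\lambda=0.01$, the factor multiplying the condition number is about $214$ in (1), whereas $\gamma_r\approx0.23$.

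**Remark 2.** Horner's algorithm enters the proof only through (3). The same proof therefore covers any computed value $\sum_ic_i\varphi_i$ with fixed $c_i$, where each $\varphi_i$ is a product over at most $m$ distinct operations. With probability at least $1-\lambda$, the absolute error is at most $\gamma_{\sqrt{mL}}\sum_i|c_i|$. One can take $m=n$ for an inner product of length $n$, and $m=\lceil\log_2n\rceil$ for pairwise summation. Lemma 1 uses property (2) of SR-nearness, which is the rounding mode assumed in (1). We make no claim for other models of mean independent errors.

**Remark 3.** In the statement printed in [3], the sum defining $\mathrm{cond}_1$ starts at $i=1$. This is a misprint: the proof in [3] and the restatements in [4, 5] start at $i=0$, as we do. The term $|a_0|$ cannot be omitted, since for $P(x)=1+x$ at $x=u/2$ in base $2$ the absolute error always equals $|x|$.

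## 4. Conclusion

The probabilistic bound for Horner's algorithm follows from the classical expansion (3), a calculation on one rounding, and the inequalities of Jensen and Markov. The martingale construction, the change of variable, the increment estimates and the Azuma–Hoeffding inequality are no longer needed. The proof also improves (1) by a factor of at least $\sqrt2$, and gives a bound that remains informative when $nu$ is large and $nu^2$ is small.
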